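# Jordan Structure and the Morse Index of the Spectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the sublevel sets of the spectral abscissa on an affine family of matrices change their topology. For a generic real or complex family, we show that the local cohomology groups of the abscissa vanish except at finitely many points, where they agree with those of a smooth nondegenerate critical point. In the complex case, each active eigenvalue at such a point has a single Jordan block. In the real case, the real active eigenvalue can have any Jordan structure, robustly, and blocks of sizes $\mu_1\ge\mu_2\ge\cdots$ raise the Morse index by exactly $\mu_2+2\mu_3+\cdots$. Morse inequalities follow for generic problems that are bounded below. The main tool is a decoupling theorem for stable block matrices, proved using Lyapunov inequalities.

*Key words and phrases:* Spectral abscissa, Eigenvalue optimization, Morse theory, Jordan form, Derogatory matrix, Lyapunov inequality.

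## 1. Introduction

The parameter values that stabilize a linear system can form a complicated set. For structured feedback, this set can have exponentially many components [**7**], [**4**]. It is a sublevel set of the *spectral abscissa* $\alpha$, the largest real part of an eigenvalue. Were $\alpha$ smooth, Morse theory would explain its topology in terms of minimizers and saddle points.

Burke, Lewis, and Overton [**5**] found the appropriate notion of nondegeneracy for minimization. They require every *active* eigenvalue (one with real part $\alpha$) to be *nonderogatory* (to have a single Jordan block). They point out that derogatory matrices are rare, and ask whether such a matrix can be a strict local minimizer in a transversal family [**5**, Question 5.5]. We ask a different question. What are the saddle points that accompany their nondegenerate critical points, and can derogatory matrices be neglected in accounting for the topology of the sublevel sets? The answer depends on whether the matrices are real or complex.

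Let $\mathbf F$ be $\mathbf R$ or $\mathbf C$, with real dimension $\delta$. Let $\mathbf M=\mathbf M^n$ be the space of $n$-by-$n$ matrices over $\mathbf F$, with the Frobenius norm, real dimension $N=\delta n^2$, and pairing $Y\cdot X=\operatorname{Re}\operatorname{tr}(YX)$. Given $A\in\mathbf M$ and a real-linear map $\Phi$ from a Euclidean space $\mathbf E$ to $\mathbf M$, we study
$$f(z)=\alpha(A+\Phi z).\tag{1.1}$$

The *active Jordan structure* of a matrix lists the Jordan block sizes of each of its distinct active eigenvalues, the eigenvalues being ordered by imaginary part. The matrices with the same active Jordan structure as $X=A+\Phi z$ form the *active manifold* $\mathcal M$. We call $\Phi$ *transversal* at $z$ if its range and the tangent space $T_{\mathcal M}(X)$ span $\mathbf M$. In that case $\mathcal Z=\Phi^{-1}(\mathcal M-A)$ is a manifold near $z$, on which $f$ is smooth.

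A *dual matrix* at $z$ is a matrix $Y\in\mathbf M$ that commutes with $X$, vanishes on its inactive generalized eigenspaces, has real trace on each active one, and satisfies
$$\operatorname{tr}Y=1,\qquad Y\cdot\Phi h=0\quad(h\in\mathbf E).$$
(Generalized eigenspaces are taken in $\mathbf C^n$.) Dual matrices are the Lagrange multipliers for $f|_{\mathcal Z}$. We call $Y$ *split* if the active part of $X$ decomposes into Jordan blocks so that, on a block with eigenvalue $\lambda$ and size $m$,
$$Y=\theta_0I+\theta_1(X-\lambda I)+\cdots+\theta_{m-1}(X-\lambda I)^{m-1},\tag{1.2}$$
where $\theta_0>0$ and different blocks with the same $\lambda$ have different $\theta_0$. These blocks are then the active joint generalized eigenspaces of $X$ and $Y$, so they are uniquely determined.

**Definition 1.3.** The point $z$ is a **Morse point** of $f$ if:

(i) every active eigenvalue is nonderogatory, except possibly the real one when $\mathbf F=\mathbf R$;

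(ii) $\Phi$ is transversal at $z$;

(iii) there is a split dual matrix with $\operatorname{Re}\theta_1>0$ on each block of size at least two;

(iv) the Hessian of $f|_{\mathcal Z}$ at $z$ is nonsingular.

Let $k$ be the number of negative eigenvalues of this Hessian. If $\mathbf F=\mathbf R$ and there is a real active eigenvalue, with block sizes $\mu_1\ge\mu_2\ge\cdots$, put
$$\nu=\sum_j(j-1)\mu_j=\sum_{i<j}\min\{\mu_i,\mu_j\}.$$
Otherwise put $\nu=0$. The **index** of $z$ is $\operatorname{ind}z=k+\nu$.

For $\mathbf F=\mathbf C$ and injective $\Phi$, the Morse points with $k=0$ are exactly the nondegenerate critical points of [**5**], by Theorem 3.8 there. (Our $Y$ is the conjugate transpose of theirs.)

We prove that a Morse point has the local cohomology of a smooth nondegenerate critical point of index $k+\nu$ (Theorem 5.1), and that for generic $(A,\Phi)$ no other point contributes (Theorem 6.1). Derogatory active eigenvalues can therefore be neglected in generic complex problems. In real problems they cannot: every partition $\mu$ occurs on an open set of problems of suitable dimensions (Example 7.1). In particular, the lowest pass between two stability regions can be a derogatory matrix.

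The closest earlier work is that of Berkolaiko and Zelenko [**2**], who computed the local Morse contributions of ordered eigenvalues in generic *self-adjoint* families. There the eigenvalues are Lipschitz, nontrivial Jordan blocks do not occur, and the multiplicity of the largest eigenvalue adds nothing to its index. The separation of tangential and normal contributions comes from stratified Morse theory [**8**]; the task here is to compute the normal one. The form (1.2) and its sign conditions originate in the subgradient analysis of Burke and Overton [**6**], which Grundel and Overton [**9**] pursued at a particular derogatory matrix. Our decoupling theorem was suggested by the compatibility of the Fourier transform with parabolic restriction [**13**], although it uses nothing from that theory.

## 2. The Active Manifold and Dual Matrices

Let $\mathcal S=\mathcal S^n$ be the open set of *stable* matrices, those with $\alpha<0$. Write $\mathcal M=\Sigma+\mathbf RI$, where $\Sigma=\{X\in\mathcal M:\alpha(X)=0\}$. Fix $\bar X\in\Sigma$. Denote by $\Pi_\lambda$ its spectral projection for an active eigenvalue $\lambda$, and by $\Pi$ the projection for its inactive spectrum. The next lemma is a form of Arnold's theorem on versal deformations [**1**].

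**Lemma 2.1** (Local Product Structure). *There is a smooth submersion $\rho$ from a neighborhood of $\bar X$ to a Euclidean space, and an open set $\mathcal S_0$, such that $\Sigma=\rho^{-1}(0)$ and $\mathcal S=\rho^{-1}(\mathcal S_0)$ near $\bar X$. Moreover,*
$$T_\Sigma(\bar X)=\{T\bar X-\bar XT:T\in\mathbf M\}+\Pi\mathbf M\Pi+\Big\{\sum_\lambda i\omega_\lambda\Pi_\lambda\in\mathbf M:\omega_\lambda\in\mathbf R\Big\}.\tag{2.2}$$

*Proof.* A smoothly varying similarity separates any matrix near $\bar X$ into an inactive block and one block for each active $\lambda$. When $\mathbf F=\mathbf R$, we take the block for $\lambda=0$ to be real, and keep one complex block from each conjugate pair. The map to these blocks is a submersion.

By the inverse function theorem, each active block has a unique local representation
$$e^T(\bar X_\lambda+i\omega I+w)e^{-T}.$$
Here $\omega$ is real, $T$ lies in a complement of the centralizer of $\bar X_\lambda$, and $w$ lies in a complement of the real span of $iI$ and the commutators with $\bar X_\lambda$. For a real block, omit $\omega$ and $iI$.

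Let $\rho$ list the matrices $w$. Stability depends only on this list. Similarity orbits are embedded submanifolds, so near $\bar X$ the set $\Sigma$ is a submanifold containing $\rho^{-1}(0)$ and of the same dimension. The two therefore coincide locally, and differentiation gives (2.2). □

By (2.2), the annihilator $\mathcal N(\bar X)$ of $T_\Sigma(\bar X)$ consists of the matrices $Y$ commuting with $\bar X$ such that $Y\Pi=0$ and each $\operatorname{tr}(Y\Pi_\lambda)$ is real. Under transversality, we may identify $\mathcal Z$ locally with the manifold
$$\{(z,t):A+\Phi z-tI\in\Sigma\},$$
on which $f=t$. Lagrange's rule now shows that $z$ is critical for $f|_{\mathcal Z}$ exactly when a dual matrix exists, and that this matrix is unique.

## 3. Critical Groups

Let $\Omega$ be an open set in a Euclidean space. Let $\Psi$ be continuous near a base point in the closure of $\Omega$, and zero at that point. Using singular cohomology with integer coefficients, define the *critical groups*
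$$C^q(\Omega,\Psi)=\varinjlim_U H^q\big(\Omega\cap U,\ \Omega\cap U\cap\{\Psi<0\}\big),$$
where $U$ ranges over open neighborhoods of the base point. These groups are invariant under local homeomorphisms of the ambient space. We write $C^q(f,z)=C^q(\mathbf E,f-f(z))$, with base point $z$. Note that $C^0(f,z)\neq0$ exactly when $z$ is a local minimizer.

We repeatedly use the fact that a projection with convex fibers and a continuous section is a homotopy equivalence over every subset of its base.

Our first lemma permits some variables to be unbounded. Suppose the coordinates are $(x,c)$, the base point is $(\bar x,0)$, and $\Psi$ depends only on $x$. For an open set $O$ of values of $c$, define $C_O^q$ by the same formula with $U\times O$ in place of $U$, where $U$ now ranges over neighborhoods of $\bar x$.

A *descent over $O$* is a continuous map $h(x,c,\tau)$, defined for $(x,c)\in\Omega\cap(U_0\times O)$ and $0\le\tau\le\tau_0$, that satisfies
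$$(h,c)\in\Omega,\qquad\|h-x\|\le L\tau,\qquad\Psi(h)\le\Psi(x)-\kappa\tau.$$
Here $U_0$ is a neighborhood of $\bar x$, and $\tau_0,L,\kappa$ are positive constants. When there is no variable $c$, we speak simply of a descent.

**Lemma 3.1** (Descent).

(i) *A descent over $O$ forces $C_O^*=0$. In particular, when there is no variable $c$, a descent forces $C^*(\Omega,\Psi)=0$.*

(ii) *If there is a descent over $\{\|c\|>r\}$ for every $r>0$, then $C^*(\Omega,\Psi)\cong C^*_O$ with $O$ the whole space.*

*Proof.* (i) Given $U$, choose $\tau>0$ and a smaller neighborhood $U'$ so that $\Psi<\kappa\tau$ on $U'$, and paths starting in $U'$ remain in $U$ up to time $\tau$. The inclusion of the pair over $U'$ in the pair over $U$ is homotopic, through maps of pairs, to a map into $\{\Psi<0\}$. It therefore induces zero.

(ii) Cover the space by $\{\|c\|<2r\}$ and $\{\|c\|>r\}$. By (i), the groups of the second set and of the intersection vanish. Direct limits are exact, so the relative Mayer–Vietoris sequence shows that restriction to $\{\|c\|<2r\}$ is an isomorphism. Take the direct limit as $r\downarrow0$. □

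The second lemma is standard. We include a proof because $\Omega$ is arbitrary.

**Lemma 3.2** (Quadratic Variables).

(i) *If $Q$ is a nonsingular quadratic form of index $j$ on $\mathbf R^p$, then*
$$C^{q+j}(\Omega\times\mathbf R^p,\Psi+Q)\cong C^q(\Omega,\Psi).$$

(ii) *Suppose $\Psi(x,u)$ is smooth, and $u=0$ is a nondegenerate critical point of $\Psi(\bar x,\cdot)$, of index $j$. Let $\Psi_0(x)$ be the value of $\Psi(x,\cdot)$ at its nearby critical point. Then $d\Psi_0(\bar x)=d_x\Psi(\bar x,0)$, and*
$$C^{q+j}(\Omega\times\mathbf R^p,\Psi)\cong C^q(\Omega,\Psi_0).$$

*Proof.* (i) Add one square at a time. For $Q=u^2$, contract $u$ to zero. For $Q=-u^2$, use the cofinal neighborhoods $U\times(-r,r)$ with $|\Psi|<r^2/4$ on $U$. Inside $(\Omega\cap U)\times(-r,r)$, the set $\{\Psi<u^2\}$ is the union of the two open sets
$$\Omega_\pm=\{\Psi<0\}\cup\{\pm u>0,\ u^2>\Psi\}.$$
Each projects onto $\Omega\cap U$ with convex fibers and a section $u=\pm r/2$. Their intersection is $\{\Psi<0\}$. The relative Mayer–Vietoris sequence gives a shift of one degree, compatibly with restriction.

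(ii) The Morse lemma with parameters [**10**, Lemma C.6.1] gives a change of coordinates, fixing $x$, after which $\Psi=\Psi_0(x)+Q(u)$. Apply (i). The formula for $d\Psi_0$ follows from the chain rule. □

## 4. Lyapunov Matrices and Decoupling

By Lyapunov's theorem, $X$ is stable exactly when $XP+PX^*\prec0$ for some $P\succ0$. The solution $P(X)$ of $XP+PX^*=-I$ is a continuous choice of such a matrix.

In this section $V$ is an open set in a Euclidean space, the base point is $(\bar X,\bar v)$, and
$$\Psi(X,v)=\chi(v)-Y(v)\cdot X,\tag{4.1}$$
with $\chi$ and $Y$ continuous near $\bar v$. We put $\bar Y=Y(\bar v)$.

**Lemma 4.2** (Spectrum of the Dual Matrix). *If $\bar Y$ has an eigenvalue outside $[0,\infty)$, then $C^*(\mathcal S\times V,\Psi)=0$.*

*Proof.* For stable $X$, put $P=P(X)$. Let $Z$ minimize $\|\bar Y^*-ZP\|^2$ over $Z\succeq0$, and put $H(X)=\bar Y^*-ZP$. The objective is strongly convex, so $H$ is continuous. The optimality conditions for projection onto a convex cone give
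$$HP+PH^*\preceq0,\qquad\bar Y\cdot H=\|H\|^2,\qquad\|H\|\le\|\bar Y\|.$$
The matrix $ZP$ lies in the closed set of matrices with spectrum in $[0,\infty)$, and $\bar Y^*$ does not. Hence $\|H\|$ has a positive lower bound independent of $X$. The matrix $P$ certifies the stability of $X+\tau H$ for all $\tau\ge0$. Thus $(X+\tau H(X),v)$ is a descent. □

The next result lets us separate Jordan blocks that share an eigenvalue. The separation hypothesis is on $\bar Y$ rather than on $\bar X$.

**Theorem 4.3** (Decoupling). *Suppose $\bar X=\operatorname{Diag}(\bar X_1,\bar X_2)$ and $Y(v)=\operatorname{Diag}(Y_1(v),Y_2(v))$, with block sizes $n_1$ and $n_2$. If $Y_1(\bar v)$ and $Y_2(\bar v)$ have no common eigenvalue, then*
$$C^q(\mathcal S^{n_1+n_2}\times V,\Psi)\cong C^{q-\delta n_1n_2}(\mathcal S^{n_1}\times\mathcal S^{n_2}\times V,\Psi),$$
*where on the right $\Psi$ is restricted to block-diagonal matrices.*

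*Proof.* The function $\Psi$ depends only on $x=(X_{11},X_{12},X_{22},v)$. We compare the open sets
$$\begin{aligned}\Omega&=\{(x,X_{21}):X\text{ stable},\ v\in V\},\\ \Omega'&=\{(x,K):X_1\text{ and }X_2\text{ stable},\ v\in V\},\end{aligned}$$
where $K$ is an $n_2$-by-$n_1$ matrix and
$$X_1=X_{11}+X_{12}K,\qquad X_2=X_{22}-KX_{12}.$$
Both have base point $(\bar x,0)$.

*Step 1: The sets are homotopy equivalent over $x$.* Let $\hat\Omega$ consist of the triples $(X,v,P)$ with $v\in V$, $P\succ0$, and $XP+PX^*\prec0$. Its projection to $\Omega$ has convex fibers and a continuous section.

Factor $P$ uniquely as
$$P=R\operatorname{Diag}(P_1,P_2)R^*,\qquad R=\begin{bmatrix}I&0\\K&I\end{bmatrix}.$$
Then
$$R^{-1}XR=\begin{bmatrix}X_1&X_{12}\\B&X_2\end{bmatrix},$$
where $B-X_{21}$ depends only on $(x,K)$. In the coordinates $(x,K,P_1,P_2,B)$, the Lyapunov inequality becomes
$$\begin{bmatrix}X_1P_1+P_1X_1^*&X_{12}P_2+P_1B^*\\BP_1+P_2X_{12}^*&X_2P_2+P_2X_2^*\end{bmatrix}\prec0.$$
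The solutions $B$ form a convex set. This set is nonempty exactly when both diagonal blocks are negative definite, and it then contains $-P_2X_{12}^*P_1^{-1}$. Forgetting first $B$ and then $(P_1,P_2)$ thus maps $\hat\Omega$ onto $\Omega'$ by two projections with convex fibers and continuous sections.

All these maps preserve $x$. Hence $\Omega$ and $\Omega'$ have the same groups $C_O^*$ when $O$ is the whole space.

*Step 2: Localization.* Write $c=X_{21}$ on $\Omega$ and $c=K$ on $\Omega'$. By hypothesis, the Sylvester map
$$G(c)=cY_1(v)-Y_2(v)c$$
is uniformly invertible for $v$ near $\bar v$. For $c\ne0$, put $T=G(c)^*/\|G(c)\|^2$. Then $\|T\|\,\|c\|$ is uniformly bounded.

On $\Omega$, conjugate $X$ by $\left[\begin{smallmatrix}I&\tau T\\0&I\end{smallmatrix}\right]$. This preserves stability and $c$, and replaces $(X_{11},X_{12},X_{22})$ by
$$\big(X_{11}+\tau Tc,\ \ X_{12}+\tau(TX_{22}-X_{11}T)-\tau^2TcT,\ \ X_{22}-\tau cT\big).$$
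On $\Omega'$, use instead
$$\big(X_{11}+\tau Tc,\ \ X_{12}-\tau T,\ \ X_{22}-\tau cT\big),$$
which preserves $X_1$ and $X_2$. In both cases $\Psi$ decreases by exactly $\tau\operatorname{Re}\operatorname{tr}(TG(c))=\tau$. For each $r>0$, the displacement is $O(\tau)$, uniformly for $\|c\|>r$, $\tau\le1$, and $x$ near $\bar x$. Lemma 3.1(ii) and Step 1 give $C^*(\Omega,\Psi)\cong C^*(\Omega',\Psi)$.

*Step 3: The shift.* Use $(X_1,X_2,v,X_{12},G(K))$ as local coordinates for $\Omega'$. The last two are unconstrained, and
$$\Psi=\chi(v)-Y_1(v)\cdot X_1-Y_2(v)\cdot X_2+\operatorname{Re}\operatorname{tr}(X_{12}G(K)).$$
The last term is a nonsingular quadratic form of index $\delta n_1n_2$. Apply Lemma 3.2(i). □

## 5. The Index Formula

We can now prove the main local result.

**Theorem 5.1** (Index Formula). *Suppose $\Phi$ is transversal at $\bar z$.*

(a) *If $\bar z$ is a Morse point, then*
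$$C^q(f,\bar z)\cong\begin{cases}\mathbf Z&\text{if }q=k+\nu,\\0&\text{otherwise.}\end{cases}$$

(b) *All the groups $C^q(f,\bar z)$ vanish in each of the following cases: there is no dual matrix; the dual matrix has an eigenvalue outside $[0,\infty)$; or the dual matrix is split and $\operatorname{Re}\theta_1<0$ on some block.*

*Proof.* After translating and subtracting a multiple of $I$, assume $\bar z=0$ and $f(0)=0$. Write $\bar X=A$.

*Step 1: The Lagrangian.* Let $W=\{(z,t):f(z)<t\}$. Consider neighborhoods $U\times(-r,r)$ with $|f|<r$ on $U$. Projection along $t$ shows that $C^*(f,0)\cong C^*(W,t)$.

On $\mathbf M\times\mathbf E\times\mathbf R$, define
$$w=\rho(X),\qquad\Delta=X-\bar X-\Phi z+tI.$$
By transversality, $(w,\Delta)$ is a submersion at $(\bar X,0,0)$, so it extends to local coordinates $(w,\Delta,u)$. In these coordinates $W$ is identified with $\{w\in\mathcal S_0,\ \Delta=0\}$, and $f|_{\mathcal Z}$ with $t(0,0,u)$. If there is no dual matrix, this last function is not critical at the base point. Translation in $u$ is then a descent on $W$, proving the first case of (b).

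Otherwise let $\bar Y$ be the dual matrix. Put $v=(z,t,Y)$, $V=\mathbf E\times\mathbf R\times\mathbf M$, $\bar v=(0,0,\bar Y)$, and
$$\Psi(X,v)=t-Y\cdot\Delta.$$
This has the form (4.1). Its differential at the base point is $-\bar Y\cdot dX$, which vanishes when $dw=0$.

Fix $(w,u)$ and regard $\Psi$ as a function of $(\Delta,Y)$. Its critical point has $\Delta=0$ and value $t(w,0,u)$. Its Hessian has a zero block in the $Y$ directions and an invertible mixed block, so it is nonsingular of index $N$. Lemma 3.2(ii) yields
$$C^q(f,0)\cong C^{q+N}(\mathcal S\times V,\Psi).\tag{5.2}$$
Lemma 4.2 now proves the second case of (b). At a Morse point, the same elimination with $w=0$ shows that the Hessian of $\Psi$ on $\Sigma\times V$ is nonsingular, of index $k+N$.

*Step 2: Separating the blocks.* From now on $\bar Y$ is split. After a similarity over $\mathbf F$, it is block diagonal, with one block for each of its distinct eigenvalues. Correspondingly,
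$$\bar X=\operatorname{Diag}(\bar X_0,\bar X_1,\dots,\bar X_\ell),$$
with block sizes $n_i$. The block $\bar X_0$, possibly absent, is the inactive part. Each other block is nonderogatory and has only active eigenvalues.

For $Y$ near $\bar Y$, choose $g(Y)$ smoothly so that $g(\bar Y)=I$ and $g(Y)^{-1}Yg(Y)$ is block diagonal. Take $g(Y)^{-1}Xg(Y)$ as the new variable $X$. This preserves $\mathcal S\times V$ and $\Sigma\times V$, and gives
$$\Psi=\chi(v)-\sum_iY_i(v)\cdot X_{ii}.$$
The differential at the base point is unchanged, since $\bar Y$ commutes with $\bar X$. Apply Theorem 4.3 repeatedly, absorbing each separated block into $V$. With $D=\delta\sum_{i<j}n_in_j$, we obtain
$$C^q(f,0)\cong C^{q+N-D}\Big(\prod_i\mathcal S^{n_i}\times V,\ \Psi\Big).\tag{5.3}$$

*Step 3: Polynomial coordinates.* Consider an active Jordan block of $\bar X_i$, with eigenvalue $\lambda$, size $m$, and projection $\Pi'$. When $\mathbf F=\mathbf R$, take only one block from each conjugate pair. Write the factor of $\det(sI-X_{ii})$ with roots near $\lambda$ as $p(s-\lambda-i\omega)$, where
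$$p(s)=s^m+a_1s^{m-1}+\cdots+a_m$$
and the real number $\omega$ is chosen to make $a_1$ real. For a real block, $\omega=0$ and $p$ is real. Differentiating the power sums of the roots and using Newton's identities gives, at the base point,
$$\operatorname{tr}(\Pi'\,dX)=-da_1+im\,d\omega,\qquad\operatorname{tr}\big((\bar X-\lambda I)^j\Pi'\,dX\big)=-da_{j+1}\quad(0<j<m).$$
The matrices $(\bar X-\lambda I)^j\Pi'$, taken over all blocks and $0\le j<m$, are linearly independent. Hence the list $a$ of all coefficients extends to local coordinates $(a,u)$ on $\prod_i\mathbf M^{n_i}\times V$.

The set in (5.3) is locally $\{a\in\mathcal H\}$, where $\mathcal H$ is defined by the stability of every polynomial $p$. By (1.2), at the base point,
$$d\Psi=\sum_{\text{blocks}}\gamma\operatorname{Re}\sum_{j=0}^{m-1}\theta_j\,da_{j+1},\tag{5.4}$$
where $\gamma=2$ for a block representing a conjugate pair, and $\gamma=1$ otherwise.

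Suppose $\operatorname{Re}\theta_1<0$ on some block. We use the classical Hermite–Poulain argument. A stable polynomial satisfies $\operatorname{Re}(p'/p)>0$ on the closed right half-plane, so both operators $1\pm i\sqrt\tau\,d/ds$ preserve stability. So does their product $p\mapsto p+\tau p''$, which also preserves $a_1$ and real coefficients. By (5.4), the derivative of $\Psi$ along this deformation is $\gamma m(m-1)\operatorname{Re}\theta_1<0$ at the base point. The deformation is therefore a descent, and (b) is proved.

*Step 4: The tangential index.* Assume now that $\bar z$ is a Morse point. Conjugation by positive block-scalar matrices fixes $\bar X$ and preserves $\Sigma$ and $\Psi$. Under this action, the tangent space to $\Sigma\times V$ decomposes as
$$\mathcal T_0\oplus\bigoplus_{i\ne j}\mathcal T_{ij}.$$
Here $\mathcal T_0$ comprises the block-diagonal tangent vectors and the $v$ directions, while $\mathcal T_{ij}$ comprises the tangent vectors supported in block $(i,j)$.

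By Definition 1.3(i), the manifold $\{a=0\}$ lies in $\Sigma\times V$. By (2.2), every vector in $\mathcal T_0$ is tangent to it. Its tangent space is therefore $\mathcal T_0$.

The last two summands in (2.2) are block diagonal, so $\mathcal T_{ij}$ is the range of the map $T\mapsto T\bar X_j-\bar X_iT$. By Definition 1.3(i), this map is invertible unless $\mathbf F=\mathbf R$ and each of $\bar X_i$ and $\bar X_j$ contains a Jordan block for zero. In that case its kernel has dimension equal to the smaller of the two block sizes. Consequently
$$\dim\mathcal T_{ij}=\dim\mathcal T_{ji},\qquad\sum_{i<j}\dim\mathcal T_{ij}=D-\nu.$$

The Hessian of $\Psi$ on $\Sigma\times V$ is invariant under the action. It therefore pairs $\mathcal T_0$ only with itself, and $\mathcal T_{ij}$ only with $\mathcal T_{ji}$. Being nonsingular, it has index $\dim\mathcal T_{ij}$ on $\mathcal T_{ij}\oplus\mathcal T_{ji}$. By Step 1, its restriction to $\mathcal T_0$ is nonsingular, of index
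$$k+N-D+\nu.$$
Eliminating $u$ from (5.3) by Lemma 3.2(ii) gives
$$C^q(f,0)\cong C^{q-k-\nu}(\mathcal H,\Psi_0),$$
where $\Psi_0$ is smooth, vanishes at zero, and has differential (5.4) there.

*Step 5: Positivity.* Take a small $a\in\mathcal H$. Write the roots of each polynomial $p$ as $-\xi_j+i\eta_j$, so that $\xi_j>0$ and $\sum_j\eta_j=0$. Let $\sigma>0$ be the sum of $\xi_j+\eta_j^2$ over all the roots of all the polynomials. For each polynomial,
$$a_1=\sum_j\xi_j,\qquad a_2=\tfrac12\sum_j\eta_j^2+o(\sigma),\qquad a_3,\dots,a_m=O(\sigma^{3/2}).$$
Hence
$$\Psi_0(a)=\sum_{\text{blocks}}\gamma\Big(\theta_0\sum_j\xi_j+\tfrac12\operatorname{Re}\theta_1\sum_j\eta_j^2\Big)+o(\sigma)>0.$$
(For $m=1$ we have $\eta_1=0$, and the second term is absent.)

Finally, the part of $\mathcal H$ on which all roots have modulus less than $r$ is contractible: move every root linearly to $-r/2$. Thus $C^*(\mathcal H,\Psi_0)$ is $\mathbf Z$ in degree zero and vanishes in other degrees. This proves (a). □

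In particular, Morse points of index zero are local minimizers, as was asked in [**5**, Question 4.2].

## 6. Generic Problems and Perturbation

For almost all problems, Theorem 5.1 covers every point.

**Theorem 6.1** (Generic Critical Points). *Fix $\mathbf F$, $n$, and $\mathbf E$. For $(A,\Phi)$ in a dense open semialgebraic set, $f$ has finitely many Morse points, and its critical groups vanish at every other point.*

*Proof.* There are finitely many active Jordan structures, so it suffices to treat one manifold $\Sigma$. The map $(A,\Phi,z,t)\mapsto A+\Phi z-tI$ is a submersion. By parametric transversality, for almost all $(A,\Phi)$ the map $\Phi$ is transversal at every point with this structure.

Let $d=\dim\mathbf E$, and consider the semialgebraic manifolds
$$\begin{aligned}\Lambda&=\{(X,Y):X\in\Sigma,\ Y\in\mathcal N(X),\ \operatorname{tr}Y=1\},\\ \Gamma&=\{(X,Y,\Phi,z,t):(X,Y)\in\Lambda,\ Y\cdot\Phi h=0\text{ for all }h\}.\end{aligned}$$
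Their dimensions are $N-1$ and $N(d+1)$. The latter is the dimension of the space of data $(A,\Phi)$. The fiber over $(A,\Phi)$ of the map
$$\pi(X,Y,\Phi,z,t)=(X+tI-\Phi z,\ \Phi)$$
is the solution set of the Lagrange equations of Section 2. The derivative of $\pi$ is invertible exactly when the linearization of these equations is nonsingular, that is, when conditions (ii) and (iv) of Definition 1.3 hold. By Sard's theorem, almost all data are regular values. Their fibers are discrete and semialgebraic, hence finite.

Call $Y\in\mathcal N(X)$ *good* if either it has an eigenvalue outside $[0,\infty)$, or condition (i) of Definition 1.3 holds and $Y$ is split with every $\operatorname{Re}\theta_1\ne0$. We claim that good matrices are dense in $\mathcal N(X)$.

On an active generalized eigenspace with $r$ Jordan blocks, a commuting matrix $Y$ has at most $r$ distinct eigenvalues. Equality means that each joint generalized eigenspace there is a single Jordan block. Some $Y\in\mathcal N(X)$ attains equality, with nonzero eigenvalues, on every active generalized eigenspace: take suitable positive scalars on the Jordan blocks. The same is therefore true of all $Y$ outside a proper algebraic subset. Such a $Y$ either has an eigenvalue outside $[0,\infty)$ or is split. Suppose it is split.

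If (i) fails, two blocks share an eigenvalue, which we may take nonreal when $\mathbf F=\mathbf R$. Let their projections be $\Pi',\Pi''$ and their sizes $m',m''$. Add $i\varepsilon(m''\Pi'-m'\Pi'')$ to $Y$, together with its complex conjugate when $\mathbf F=\mathbf R$. The result lies in $\mathcal N(X)$ and has a nonreal eigenvalue. If (i) holds, add instead $\varepsilon\sum_\lambda(X-\lambda I)\Pi_\lambda$, which increases every $\theta_1$ by $\varepsilon$. In both cases the result is good for small $\varepsilon>0$, proving the claim.

Goodness is semialgebraic and invariant under positive scaling. Hence the part of $\Gamma$ where $Y$ is not good has dimension less than $N(d+1)$, as does its image under $\pi$. Remove the closure of this image and of the two earlier exceptional sets, all of which are semialgebraic of measure zero. For the remaining data, every point is either one of finitely many Morse points or is covered by Theorem 5.1(b). □

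For global conclusions we assume
$$\alpha(\Phi z)>0\qquad\text{for all }z\ne0.\tag{6.2}$$
By continuity and positive homogeneity of $\alpha$, this makes the sublevel sets of $f$ bounded. Generically, (6.2) holds whenever $f$ is bounded below. Indeed, if $\min_{\|z\|=1}\alpha(\Phi z)$ is negative, then $\inf f=-\infty$. If this minimum is zero and is attained at $z_0$, then subtracting $\varepsilon\langle z_0,\cdot\rangle I$ from $\Phi$ makes it negative.

**Corollary 6.3** (Morse Inequalities). *Suppose $(A,\Phi)$ lies in the generic set of Theorem 6.1 and satisfies (6.2). For $\beta\in\mathbf R\cup\{+\infty\}$, let $b_q$ be the Betti numbers of $\{f<\beta\}$. Then*
$$\sum_{\substack{z\text{ Morse}\\ f(z)<\beta}}s^{\operatorname{ind}z}=\sum_qb_qs^q+(1+s)Q(s)$$
*for a polynomial $Q$ with nonnegative integer coefficients. In particular, the sum of $(-1)^{\operatorname{ind}z}$ over all Morse points is $1$.*

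*If two components of $\{f<\beta\}$ lie in one component of $\{f<\beta+\varepsilon\}$ for every $\varepsilon>0$, then there is a Morse point of index one at level $\beta$.*

*Proof.* For finite $\beta$, consider the local cohomology complex $\mathcal F=R\Gamma_{\{f\ge\beta\}}\mathbf Z_{\mathbf E}$ [**11**, Chapter II]. It is supported on $\{f\ge\beta\}$, and its cohomology on an open set $U$ is $H^*(U,U\cap\{f<\beta\})$. Its stalks along $\{f=\beta\}$ are thus the critical groups of $f$, which vanish at all but finitely many points. The sets $\{\beta\le f<\beta+\varepsilon\}$ form a neighborhood base of the compact set $\{f=\beta\}$ in $\{f\ge\beta\}$. Continuity of sheaf cohomology gives
$$\varinjlim_{\varepsilon\downarrow0}H^q\big(\{f<\beta+\varepsilon\},\{f<\beta\}\big)\cong\bigoplus_{f(z)=\beta}C^q(f,z).$$

By Hardt's theorem [**3**, Theorem 9.3.2], the continuous semialgebraic function $f$ is a trivial fibration over each interval in the complement of some finite set. Hence the limit stabilizes, and the homotopy type of $\{f<\beta\}$ changes at only finitely many levels. The usual exact sequence argument [**12**, §5] now gives the polynomial identity. Taking $\beta=+\infty$ and $s=-1$ gives the alternating sum.

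If two components merge, the restriction map on $H^0$ is not surjective. The displayed group is then nonzero for $q=1$. □

There are just two kinds of point of index one. Either all active eigenvalues are nonderogatory and $k=1$, or $\mathbf F=\mathbf R$, $k=0$, and the real active eigenvalue has exactly two Jordan blocks, of sizes $\mu_1$ and $1$. The following extension of [**5**, Theorem 4.1] shows that neither kind can be perturbed away.

**Proposition 6.4** (Persistence of Morse Points). *A Morse point continues smoothly under small perturbations of $(A,\Phi)$, as a Morse point with the same active Jordan structure and the same index.*

*Proof.* The map $\pi$ is a local diffeomorphism at the corresponding point of $\Gamma$. Conditions (i), (ii), and (iv) persist, as does $k$.

For (iii), decompose each perturbed active generalized eigenspace according to the clusters of eigenvalues of $Y$. The pieces vary continuously. On each piece $X$ has one eigenvalue and remains nonderogatory, so $Y$ has the form (1.2) with nearby coefficients. It remains to check that $\theta_0$ is real. For the real eigenvalue of a real problem, the piece is invariant under complex conjugation, so the trace of $Y$ on it is real. In every other case the piece is a whole generalized eigenspace, on which that trace is real by definition. □

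## 7. Examples

**Example 7.1** (Every Partition Occurs). Let $\mathbf F=\mathbf R$, let $\mu$ be any partition, and let $J_m$ denote the nilpotent Jordan block of size $m$. Choose distinct $y_j>0$ with $\sum_j\mu_jy_j=1$, and put
$$A=\operatorname{Diag}(J_{\mu_1},J_{\mu_2},\dots),\qquad Y=\operatorname{Diag}(y_1I+J_{\mu_1},\ y_2I+J_{\mu_2},\dots).$$
Choose a complement of $T_\Sigma(A)$ containing $I$. Let $\mathbf E$ consist of the matrices $Z$ in this complement with $Y\cdot Z=0$, and let $\Phi$ be the inclusion. Then $\mathbf M=\mathbf E\oplus\mathbf RI\oplus T_\Sigma(A)$, so $\Phi$ is transversal at zero and $\mathcal Z$ is locally a point. Hence zero is a Morse point with dual matrix $Y$ and index $\sum_j(j-1)\mu_j$.

Appending diagonal entries $\pm z_j-1$, for coordinates $z_j$ on $\mathbf E$, ensures (6.2) and adds only inactive eigenvalues at zero. By Proposition 6.4, the structure $\mu$ then contributes to the Morse inequalities on a nonempty open set of real problems.

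**Example 7.2** (A Direct Check). Take $n\ge2$, $A=0$, and $Y=\operatorname{Diag}(y_1,\dots,y_n)$, with distinct positive entries summing to one. Let $\Phi$ be the inclusion of the hyperplane $\{Z:Y\cdot Z=0\}$. We can find the homotopy type of $\{f<0\}$ without Theorem 5.1.

For $P\succ0$, the hyperplane misses the open convex cone $\{Z:ZP+PZ^*\prec0\}$ exactly when $YP^{-1}$ is Hermitian and semidefinite. This happens exactly when $P$ is diagonal. Project the set of feasible pairs $(Z,P)$ to each factor. The fibers are convex, and partitions of unity give sections. Hence $\{f<0\}$ is homotopy equivalent to the set of nondiagonal positive-definite matrices, and so to a sphere of dimension $\delta n(n-1)/2-1$. By homogeneity, the only nonzero critical group at zero is $\mathbf Z$, in degree $\delta n(n-1)/2$.

For $\mathbf F=\mathbf R$ this agrees with the index formula for $\mu=(1,\dots,1)$. For $\mathbf F=\mathbf C$ it shows that genericity is needed in Theorem 6.1. There the group disappears, by Theorem 5.1(b), as soon as we give the $y_j$ small nonzero imaginary parts summing to zero.

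**Example 7.3** (A Derogatory Mountain Pass). The real case of Example 7.2 with $Y=\operatorname{Diag}(\frac14,\frac34)$ is
$$f(z)=\alpha\begin{bmatrix}3z_1&z_2+z_3\\z_2-z_3&-z_1\end{bmatrix}=z_1+\operatorname{Re}\sqrt{4z_1^2+z_2^2-z_3^2}.$$
The stabilizing set $\{z_1<0,\ z_3^2>3z_1^2+z_2^2\}$ has two components. Every path between them meets the plane $z_3=0$, on which $f$ is positive except at the origin. Thus every path minimizing the largest value of the abscissa passes through the zero matrix. The origin is a Morse point of index one, and every nearby real problem has such a point at a multiple of the identity.

Our general results compute cohomology only. The auxiliary variables in (5.2) lose information about fundamental groups, whereas Example 7.2 produces a sphere up to homotopy. We leave open whether this always happens.

**Question 7.4.** At a Morse point $z$ of index $j\ge1$, is the intersection of $\{f<f(z)\}$ with a small ball about $z$ homotopy equivalent to a sphere of dimension $j-1$?
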